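# MaxGap Bandit in Rounds: Tight Minimax Rates That Improve Only at Triangular Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MaxGap-bandit problem of Katariya, Tripathy and Nowak asks for the largest gap between adjacent means of $K$ arms. We determine its minimax sample complexity, up to universal constants, for every number $r$ of rounds of adaptive sampling. Estimating or locating the largest gap to accuracy $\epsilon$ with error probability $\delta$ takes $\Theta(K\epsilon^{-2}(\log^{(h)}K+\log(1/\delta)))$ samples. Here $\log^{(h)}$ is the $h$-fold iterated logarithm and $h$ is the largest integer with $h(h+1)/2\le r$. Clustering the arms across a gap of size $\Delta$ that wins by a margin $\epsilon$ adds $\Theta(K\Delta^{-2}\log K)$. Thus two rounds are no better in order than uniform sampling, and the rate improves only at $r=3,6,10,\dots$. Removing the logarithm of $K$ from the $\epsilon^{-2}$ term takes about $\frac12(\log^*K)^2$ rounds, against $\log^*K$ for best-arm identification.

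## 1 Introduction

Suppose that $K$ items have unknown scores, that each query returns a noisy score of one item, and that we want to split the items where the sorted scores jump the most. Katariya, Tripathy and Nowak [1] introduced this as the MaxGap-bandit problem. They gave adaptive algorithms, and a lower bound on a four-arm instance. We ask how far their guarantee can be improved in the worst case over $K$ arms, and how much adaptivity the improvement needs. Adaptivity has a price in their crowdsourcing application, where each new batch of questions must wait for the answers to the last.

As an illustration, picture many tight groups of items separated by nearly equal gaps. To rule out one of these gaps we need a *helper*, in the language of [1]: an item that sticks out of its group and shortens the gap. Say that an economical search for helpers takes $j$ rounds. It misses the helper in a small fraction of the groups, and we learn which groups only when it ends. We can search those again with exponentially more samples per item, which takes $j-1$ rounds, and so on. The total is $j+(j-1)+\dots+1$. We prove that no algorithm avoids these restarts, and that this many rounds suffice for every arrangement of the means.

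### 1.1 Notation and Problem Statement

There are $K\ge4$ arms with 1-sub-Gaussian rewards and means $\mu_a\in\mathbb R$, sorted as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$. Our lower bounds use unit-variance Gaussians. Let $\Delta_{\max}=\max_k(\mu_{(k)}-\mu_{(k+1)})$.

An instance has *spread* at most $M$ if $\mu_{(1)}-\mu_{(K)}\le M\Delta_{\max}$. Taking $M=K$ imposes no restriction. Scores in $[0,1]$ with $\Delta_{\max}\ge\Delta$ have spread at most $1/\Delta$.

Fix known parameters $3\le M\le K$, $0<\epsilon\le1$, $\Delta\ge\epsilon$ and $0<\delta\le1/4$. We study three tasks on instances of spread at most $M$.

- **Size.** Return a number within $\epsilon$ of $\Delta_{\max}$.
- **Location.** Return an open interval $I\subseteq(\mu_{(K)},\mu_{(1)})$, possibly empty, that contains no mean and has length $|I|\ge\Delta_{\max}-\epsilon$.
- **Clustering** (the task of [1]). Return the set of arms above the largest gap, given that $\Delta_{\max}\ge\Delta$ and every other adjacent gap is at most $\Delta_{\max}-\epsilon$.

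The length of a correct location answer is a correct size answer.

In each round an algorithm chooses finitely many samples of each arm, based on earlier rounds and its own randomness, and then observes them. For each task, $N_r$ is the infimum of the worst-case expected number of samples over $r$-round algorithms that err with probability at most $\delta$ on every admissible instance.

We write $\lg x=\max\{1,\log_2x\}$, $\lg^{(j)}$ for its $j$-fold iterate, and $\log^*x$ for the least $j$ with $\lg^{(j)}x=1$. The symbol $\asymp$ hides universal constants only.

### 1.2 Comparison to a Naive Algorithm: Uniform Sampling

Estimating every mean to within $\epsilon/8$ solves all three tasks in one round with $O(K\epsilon^{-2}\log(K/\delta))$ samples. The guarantee of [1] has the form
$$O\Big(\sum_a\gamma_a^{-2}\log\frac{K}{\delta\gamma_a}\Big),$$
where $\gamma_a$ measures the quality of the best helpers of arm $a$. It needs no knowledge of $\epsilon$ and is much smaller on easy instances. On the instances of Section 6, however, a constant fraction of the arms have $\gamma_a\le6\epsilon$, and it is no better than uniform sampling.

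If the order of the arms were known, clustering would be best-arm identification on $K-1$ differences. Then $r$ rounds would reduce the factor $\log K$ to $\lg^{(r)}K$ [2]. We show that without the order the factor can still be removed, but more slowly.

### 1.3 Summary of Main Results and Paper Organization

Define
$$R(h,j)=j+(j-1)+\dots+(j-h+1),$$
$$\Phi_r=\min\big\{\lg^{(j)}K+\lg^{(h)}M:\ 1\le h\le j,\ R(h,j)\le r\big\}.$$
Our main result is that, for every $r\ge1$,
$$N_r^{\rm size}\asymp N_r^{\rm location}\asymp\frac K{\epsilon^2}\Big(\Phi_r+\log\frac1\delta\Big),\tag{1}$$
$$N_r^{\rm clustering}\asymp\frac K{\epsilon^2}\Big(\Phi_r+\log\frac1\delta\Big)+\frac{K\log K}{\Delta^2}.\tag{2}$$
With unlimited rounds the same formulas hold without $\Phi_r$.

For bounded $M$, $\Phi_r$ has the order $\lg^{(r)}K$ familiar from best-arm identification. For unrestricted instances, $\Phi_r\asymp\lg^{(h)}K$ with $h$ the largest integer such that $h(h+1)/2\le r$:

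| Rounds $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Best arm [2] | $\lg K$ | $\lg^{(2)}K$ | $\lg^{(3)}K$ | $\lg^{(4)}K$ | $\lg^{(5)}K$ | $\lg^{(6)}K$ |
| MaxGap | $\lg K$ | $\lg K$ | $\lg^{(2)}K$ | $\lg^{(2)}K$ | $\lg^{(2)}K$ | $\lg^{(3)}K$ |

Section 3 gives the algorithm, Section 4 its subroutine, and Section 5 its guarantees. Section 6 gives the matching lower bound. Complete proofs are in the appendices.

## 2 Related Work

Chandran, Reddy and Bhashyam [3] extend [1] to single-linkage clustering. For one-parameter exponential families they obtain the optimal sample complexity on a fixed instance as $\delta\to0$. That limit does not see the terms $\Phi_r$ and $\log K$ in (2). Thuot et al. [4] give non-asymptotic bounds when the means within each cluster are equal. The last term of (2) already arises in that setting, and we include its short proof for completeness.

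For the best arm, median elimination [5] removes the factor $\log K$. Agarwal et al. [2] give the $r$-round rate quoted above. Goyal and Saks [6] and Cohen-Addad et al. [7] prove related $\log^*$ trade-offs for noisy OR and maximum. We borrow the tower-like sampling schedule from this line of work. Our hard instance is an AND of ORs, which Feige et al. [8] evaluate with linearly many noisy queries when rounds are unlimited. A general MaxGap instance comes with no such formula, because we do not know which arms border which gap.

Tao et al. [9] and Tuynman and Degenne [10] prove logarithmic round lower bounds for matching instance-dependent complexities. Like them, we transfer a bound on the sampling budget from one instance to another that looks similar. In our proof the likelihood ratio between the two becomes very small, and we must control how it falls over each successive search. We have not found the triangular dependence on $r$ in earlier work.

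## 3 The Algorithm: MaxGapRestart

Let $(h,j)$ attain $\Phi_r$. Set
$$t_1=20+\big\lceil\Phi_r+\log_2(1/\delta)\big\rceil,\quad t_{\ell+1}=2^{t_\ell},\quad \eta_\ell=\frac{\epsilon}{20\cdot2^\ell},\quad m_\ell=\Big\lceil\frac{20t_\ell}{\eta_\ell^2}\Big\rceil,\quad q_\ell=\frac K{t_\ell^2}.$$
Then $t_{j+1}\ge K$, $t_{h+1}\ge M$ and $t_2\ge2^{20}/\delta$.

The algorithm has $h$ stages. Stage $i$ calls the subroutine Mark of Section 4, which takes $j-i+1$ rounds and returns points that approximate the means of the arms it is given. Let $y_a$ be the empirical mean of arm $a$ in the very first round. For $S\subseteq\mathbb R$, the arms that might lie in $S$ are
$$\mathcal N_i(S)=\{a:\operatorname{dist}(y_a,S)<\epsilon t_i\}.$$

**Algorithm 1: MaxGapRestart**

1. Set $A_1=[K]$. For $i=1,\dots,h$, do steps 2–4.
2. Let $D_i=\text{Mark}(A_i,i)$. If $i=1$, set $U_1=(\min D_1,\max D_1)$.
3. The *candidates* of stage $i$ are the connected components of $U_i\setminus\bigcup_{x\in D_i}[x-3\eta_i,x+3\eta_i]$. List them as $I_1,I_2,\dots$ by decreasing length.
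4. If $i<h$:
   - Take the largest $k\ge0$ with $|\mathcal N_{i+1}(I_1\cup\dots\cup I_k)|\le q_{i+1}$.
   - *Keep* $I_1,\dots,I_k$: set $U_{i+1}=I_1\cup\dots\cup I_k$ and $A_{i+1}=\mathcal N_{i+1}(U_{i+1})$.
   - If $I_{k+1}$ exists and $|\mathcal N_{i+1}(I_{k+1})|>q_{i+1}/2$, *save* $I_{k+1}$.
5. Let $I$ be the longest among the saved intervals and the candidates of stage $h$, or $\emptyset$ if there are none. Return $I$ if $|I|\ge\epsilon/2$, and $\emptyset$ otherwise.

For clustering, run Algorithm 1 with $(\epsilon/2,\delta/2)$. In its first round, take $\lceil32\Delta^{-2}\ln(4K/\delta)\rceil$ extra samples of each arm. Return the arms whose extra samples average above the midpoint of the returned interval.

## 4 Marking the Means

The largest gap among exact numbers can be found without sorting by placing them in buckets [11], as a footnote in [1] recalls. With noise, a large group of arms spills estimates into nearby buckets that should be empty. We therefore trust a bucket only if its count is large compared with a discounted count of all arms. Arms in the other buckets are sampled again.

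**Algorithm 2: Mark$(A,i)$**

1. Set $D=\emptyset$. For levels $\ell=i,\dots,j$, do steps 2–4, and then return $D$.
2. In one round, draw $m_\ell$ fresh samples of each $a\in A$, with average $\hat\mu_a$. Let $z_a$ be an integer nearest to $\hat\mu_a/\eta_\ell$.
3. Call $z\in\mathbb Z$ *crowded* if
$$|\{a\in A:z_a=z\}|>\frac1{3t_{\ell+1}^2}\sum_{a\in A}2^{-|z_a-z|}.$$
4. For all crowded $z$ at once, add $z\eta_\ell$ to $D$ and remove from $A$ the arms with $z_a=z$.

Put $p_\ell=t_{\ell+1}^{-10}=2^{-10t_\ell}$. At level $\ell$, the sub-Gaussian tail bound gives
$$\mathbb P(|\hat\mu_a-\mu_a|\ge x\eta_\ell)\le2e^{-10t_\ell x^2}\le p_\ell^{\,x}\qquad(x\ge1).\tag{3}$$

**Lemma 1.** *For any fixed $A\subseteq[K]$ and $i\le j$, Mark$(A,i)$ has the following properties.*

*(a) At most $q_{\ell+1}$ arms remain after level $\ell$. None remain after level $j$.*

*(b) For each $a\in A$, with probability at least $1-2p_i$, some point of $D$ is within $2\eta_i$ of $\mu_a$.*

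*(c) Let $(u,v)$ be a fixed interval, possibly unbounded, that contains no mean. With probability at least $1-1/t_{i+1}$, $D$ has no point in $(u+2\eta_i,v-2\eta_i)$.*

The error probability in (c) does not depend on how many arms sit at the ends of the interval. This replaces the union bound over arms.

## 5 Analysis

**Theorem 1.** *With probability at least $1-\delta$, MaxGapRestart solves the location task, and hence the size task. With the same probability, its clustering version solves the clustering task.*

**Theorem 2.** *On every run, MaxGapRestart uses $R(h,j)\le r$ rounds and $O(K\epsilon^{-2}(\Phi_r+\log(1/\delta)))$ samples. The clustering version uses the same rounds and obeys this bound plus $O(K\Delta^{-2}\log K)$.*

Here is the idea behind Theorem 1. Call a candidate *false* if it contains a mean, and *true* otherwise. Early stages may produce many false candidates, but few arms lie near them. So any collection of candidates with many nearby arms includes a true one. Step 4 therefore retains a true candidate at least as long as every candidate it discards. A single candidate with many nearby arms is itself true, so it can be saved without further sampling.

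## 6 Minimax Lower Bound

**Theorem 3.** *There is a universal $c_0>0$ such that, for all three tasks and all $r\ge1$,*
$$N_r\ge c_0K\epsilon^{-2}\big(\Phi_r+\log(1/\delta)\big).$$
*For clustering, also $N_r\ge c_0K\Delta^{-2}\log K$. With $\Phi_r$ omitted, both bounds hold for unlimited rounds.*

**The instances.** Let $\theta=6\epsilon$ and $g=\Delta+2\theta$, taking $\Delta=\epsilon$ for size and location. Choose integers $1\le w\le M/3$ and $n\ge2$ with $wn\le K-2$.

Block $c\in[w]$ consists of $n$ arms of mean $cg$. One further arm has mean $(w+1)g$, and all remaining arms have mean $(w+2)g-\theta/2$. To give a block a *helper*, raise one of its arms, chosen uniformly and independently, by $\theta$.

- Under $P$, every block has a helper. The top gap has length $g-\theta/2$, and all others are at most $g-\theta$.
- Under $Q_c$, every block except $c$ has a helper. The gap above block $c$ has length $g$, and all others are at most $g-\theta/2$.

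All these instances have margin $3\epsilon$, have $\Delta_{\max}\ge\Delta$, and have spread at most $1+4w/3\le M$. Between $P$ and $Q_c$ the clustering changes, and $\Delta_{\max}$ changes by $3\epsilon$. So a correct algorithm for any of the tasks defines an event $O$, determined by its output, with
$$P(O)\le\delta,\qquad Q_c(O)\ge1-\delta\quad\text{for all }c.\tag{4}$$
These bounds also hold for each fixed choice of helpers.

*Proof outline.* Run the algorithm under $Q_c$ and follow $L=dP/dQ_c$, the average of the likelihood ratios of the $n$ possible helpers. Two facts reinforce each other.

First, while $L\ge\lambda$, the algorithm cannot spend much more than $1/\lambda$ times the average budget on block $c$, since it would then overspend under $P$. Second, while spending on the block is limited, most of $L$ is carried by arms whose sample counts rise by at most one exponential per round. Until those counts reach about $\epsilon^{-2}\log n$, averaging over arms keeps $L$ from falling much.

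So $L$ stays on a plateau for $j$ rounds, then on a lower one for $j-1$ rounds, and so on. The algorithm cannot answer until $L$ has fallen to about $1/w$. Appendix C makes this precise.

Theorems 1–3 prove (1) and (2). They also give the number of rounds needed for a linear budget.

**Corollary 1.** *Let $M=K$ and $\delta=1/4$, and fix a sufficiently large constant $C$. The least $r$ with $N_r^{\rm size}\le CK/\epsilon^2$ is $\frac12(\log^*K)^2+O_C(\log^*K)$. The same holds for location, and for clustering when $\Delta\ge\epsilon\sqrt{\log K}$.*

*Proof.* Taking $h=j=\log^*K$ gives $\Phi_r=2$. Conversely, $\Phi_r=O_C(1)$ forces $j\ge h\ge\log^*K-O_C(1)$, and $R(h,j)\ge h(h+1)/2$. ∎

## 7 Conclusion

In the worst case, locating the largest gap costs the same order of samples as finding a near-best arm, but reaching that cost takes quadratically more rounds. With enough rounds, a factor $\log K$ is needed only to assign arms to the two sides, and there it multiplies $\Delta^{-2}$ rather than $\epsilon^{-2}$. These results concern rates at a known accuracy, and our constants are large. The constant-factor value of the rounds between triangular numbers remains open.

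## A Details for Section 4: Proof of Lemma 1

**(a)** Sum the counts of the buckets that are not crowded, and use $\sum_{z\in\mathbb Z}2^{-|z|}=3$. At most $|A|/t_{\ell+1}^2\le q_{\ell+1}$ arms remain. Also $q_{j+1}<1$, because $t_{j+1}\ge K$.

**(b)** By (3), except with probability $\sum_{\ell\ge i}p_\ell\le2p_i$, the estimate of $a$ is within $\eta_\ell$ of $\mu_a$ at every level $\ell$ at which $a$ is sampled. By (a), the arm is removed at some level $\ell$. Its bucket then adds a point within $\frac32\eta_\ell\le2\eta_i$ of $\mu_a$.

**(c)** Fix a level $\ell$ and condition on the current set $A$, which we may assume nonempty. Rescale so that $\eta_\ell=1$, and write $p=p_\ell$ and $t=t_{\ell+1}$. Let
$$W(z)=\sum_{a\in A}2^{-|\mu_a-z|}.$$

Give each arm with $\mu_a\le u$ the weight $2^{\mu_a}$, and each arm with $\mu_a\ge v$ the weight $2^{-\mu_a}$. By (3) and Markov's inequality, except with probability $4p$, the arms with $|\hat\mu_a-\mu_a|<1$ carry at least half the weight on each side. These arms satisfy $|z_a-\mu_a|\le2$. For $z\in(u,v)$, the terms of $W(z)$ on each side are proportional to the weights. Hence, on this event,
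$$\sum_{a\in A}2^{-|z_a-z|}\ge W(z)/8\quad\text{for all integers }z\in(u,v).$$
A crowded bucket $z\in(u,v)$ must then hold more than $W(z)/(24t^2)$ arms.

Now let $z$ be an integer with $d=\min\{z-u,v-z\}\ge2$. An arm whose mean is at distance $x\ge d$ from $z$ lands in bucket $z$ with probability at most
$$p^{x-1}\le2(2p)^{d-1}2^{-x}.$$
The expected count of the bucket is therefore at most $2(2p)^{d-1}W(z)$. By Markov's inequality, the count exceeds $W(z)/(24t^2)$ with probability at most $48t^2(2p)^{d-1}$. At most two integers $z$ share each value of $\lfloor d\rfloor$, so these probabilities sum to at most $200t^2p$.

Thus level $\ell$ adds a point of $(u+2\eta_\ell,v-2\eta_\ell)$ with probability at most $204t_{\ell+1}^{-8}$. Since $\eta_\ell\le\eta_i$, summing over $\ell\ge i$ proves (c). ∎

## B Details for Section 5

### B.1 Accuracy: Proof of Theorem 1

Since $\eta_1\le\epsilon/2$ and $p_1\le2^{-10}$, (3) gives, for every arm $a$ and every $i$,
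$$\mathbb P(|y_a-\mu_a|\ge\epsilon t_i/2)\le p_1^{\,t_i}\le p_i.\tag{5}$$

**Lemma 2.** *A fixed closed interval $J$, possibly a point, meets a false candidate of stage $i$ with probability at most $3p_i(|J|/\eta_i+4)$.*

*Proof.* Partition the line into half-open cells of length $\eta_i$. Call a cell *missed* if one of its means lies in a candidate of stage $i$.

Fix a cell that contains a mean, and fix an arm $a$ whose mean is in it. If the cell is missed, then $D_i$ has no point within $2\eta_i$ of $\mu_a$, and $\mu_a$ is within $\eta_i$ of $U_i$. The latter implies $a\in A_i$ unless the event in (5) occurs. (For $i=1$, always $a\in A_1$.) Apply Lemma 1(b) conditionally on the earlier stages. The cell is missed with probability at most $p_i+2p_i$.

A false candidate that meets $J$ contains a mean in $J$, or the nearest mean to the left of $J$, or the nearest mean to its right. These means lie in at most $|J|/\eta_i+4$ cells, which are not random. A union bound finishes the proof. ∎

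We use the following events.

**(E1)** *For each $i<h$, the union $F_i$ of the false candidates of stage $i$ satisfies $|\mathcal N_{i+1}(F_i)|\le q_{i+1}/2$.*

If $a\in\mathcal N_{i+1}(F_i)$, then either $|y_a-\mu_a|\ge\epsilon t_{i+1}$, or $F_i$ meets $[\mu_a-2\epsilon t_{i+1},\mu_a+2\epsilon t_{i+1}]$. By (5) and Lemma 2, this has probability at most
$$p_i(13+240\cdot2^it_{i+1})\le t_{i+1}^{-7}.$$
By Markov's inequality, (E1) fails at stage $i$ with probability at most $2t_{i+1}^{-5}\le1/t_{i+1}$.

**(E2)** *All candidates lie in $(\mu_{(K)},\mu_{(1)})$.*

Apply Lemma 1(c) to the two half-lines outside the means. Except with probability $2/t_2$, we get $D_1\subseteq[\mu_{(K)}-2\eta_1,\mu_{(1)}+2\eta_1]$. This gives (E2) for stage 1, and later candidates are subsets of earlier ones.

**(E3)** *If $\Delta_{\max}>0$, no false candidate of stage $h$ contains a point $\mu_{(K)}+k\Delta_{\max}/3$ with integer $0\le k\le3M$.*

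By Lemma 2 and $M\le t_{h+1}$, this fails with probability at most $12p_h(3M+1)\le1/t_{h+1}$.

**(E4)** *In stage 1, the conclusion of Lemma 1(b) holds for two fixed arms at the ends of a largest gap, and that of Lemma 1(c) holds for this gap. In each stage $i\ge2$, the conclusion of Lemma 1(c) holds for the longest true interval kept from stage $i-1$, if there is one.*

That interval is determined before stage $i$ begins. So (E4) fails with probability at most $3/t_2$ in stage 1, and at most $1/t_{i+1}$ in stage $i\ge2$.

The total failure probability is at most $6\sum_{i\ge1}1/t_{i+1}\le12/t_2\le\delta$. Assume from now on that (E1)–(E4) hold. By (E1), every saved interval is true.

**A long interval survives.** We show that the interval $I$ of step 5 has $|I|\ge\Delta_{\max}-\epsilon/2$. We may assume $\Delta_{\max}>\epsilon/2$. Put
$$g_i=\Delta_{\max}-10(\eta_1+\dots+\eta_i)>\Delta_{\max}-\epsilon/2.$$
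We claim that, for each $i\le h$, some previously saved interval or some true candidate of stage $i$ has length at least $g_i$.

For $i=1$, let $(u,v)$ be the gap in (E4). The set $D_1$ has points within $2\eta_1$ of both $u$ and $v$, and none in $(u+2\eta_1,v-2\eta_1)$. So one candidate contains $(u+5\eta_1,v-5\eta_1)$ and contains neither $u$ nor $v$. It is true and has length at least $g_1$.

For the inductive step, there is nothing to prove if a long enough interval has been saved. Otherwise stage $i<h$ has a true candidate of length at least $g_i$. If it is not kept, then $I_{k+1}$ exists and $I_1,\dots,I_{k+1}$ all have length at least $g_i$. If moreover $I_{k+1}$ is not saved, the maximality of $k$ gives
$$|\mathcal N_{i+1}(I_1\cup\dots\cup I_k)|>q_{i+1}-q_{i+1}/2,$$
so by (E1) one of $I_1,\dots,I_k$ is true. In every case, a true interval of length at least $g_i$ is saved or kept. If one is kept, then by (E4) the longest true kept interval loses at most $5\eta_{i+1}$ at each end in stage $i+1$. This proves the claim.

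**The output is correct.** If $|I|<\epsilon/2$, then $\Delta_{\max}<\epsilon$ and $\emptyset$ is a correct answer. Otherwise (E2) gives $I\subseteq(\mu_{(K)},\mu_{(1)})$, so $\Delta_{\max}>0$, and
$$|I|\ge\max\{\epsilon/2,\Delta_{\max}-\epsilon/2\}\ge\Delta_{\max}/2.$$
If $I$ was saved, it is true. If it is a candidate of stage $h$, it contains one of the points in (E3), so again it is true.

**Clustering.** With probability at least $1-\delta/2$, the returned interval lies in a gap and has length at least $\Delta_{\max}-\epsilon/2$. Only the largest gap is that long. The length is also at least $\Delta/2$, so the midpoint is at least $\Delta/4$ from every mean. With probability at least $1-\delta/2$, all the extra averages have error less than $\Delta/4$. Every arm is then assigned correctly. ∎

### B.2 Sample Complexity: Proof of Theorem 2

Stage $i$ takes $j-i+1$ rounds, for a total of $R(h,j)$. Level $\ell$ occurs in at most $\ell$ stages. For $\ell\ge2$ it involves at most $q_\ell$ arms. This follows from step 4 of Algorithm 1 if the level opens a stage, and from Lemma 1(a) otherwise. Since $m_\ell=O(4^\ell t_\ell/\epsilon^2)$, the number of samples is at most
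$$Km_1+\sum_{\ell\ge2}\ell q_\ell m_\ell=O\Big(\frac K{\epsilon^2}\Big(t_1+\sum_{\ell\ge2}\frac{\ell4^\ell}{t_\ell}\Big)\Big)=O\Big(\frac{Kt_1}{\epsilon^2}\Big).$$
Clustering adds $O(K+K\Delta^{-2}\log(K/\delta))$ samples. Because $\epsilon\le\min\{1,\Delta\}$, all of this except $O(K\Delta^{-2}\log K)$ is absorbed in the first bound. ∎

## C Details for Section 6: Proof of Theorem 3

Consider a correct algorithm that uses at most $N<\infty$ samples in expectation on every admissible instance.

### C.1 Two Bounds for Any Number of Rounds

**The confidence term.** We use the following consequence of [12, Lemma 1]. Suppose two unit-variance Gaussian instances differ only by $\theta$ in the mean of one arm. Suppose an event determined at the stopping time has probability at least $1-\delta$ under the first and at most $\delta$ under the second. Then the expected number of samples of that arm under the first is at least $2\theta^{-2}\ln(1/(2.4\delta))$.

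Take $w=1$ and $n=K-2$, and compare $Q_1$ with each choice of helper. By (4),
$$N\ge\frac{2(K-2)}{\theta^2}\ln\frac1{2.4\delta}=\Omega\Big(\frac K{\epsilon^2}\log\frac1\delta\Big).\tag{6}$$

**The assignment term.** Give two arms the means $0$ and $\Delta$. Give the other $K-2$ arms independent uniform means in $\{0,\Delta\}$. These instances are admissible for clustering, and the correct answer determines every mean.

For each random arm $a$, let $\ell_a$ be its final log-likelihood ratio between the two values, and let $V_a$ be $\Delta^2$ times its number of samples. Wald's second identity gives
$$\mathbb E|\ell_a|\le\tfrac12\mathbb EV_a+\sqrt{\mathbb EV_a}\le\mathbb EV_a+\tfrac12.$$
Put $v=\Delta^2N/(K-2)$. With probability at least $1/2$, the average $\bar\ell$ of the $|\ell_a|$ is at most $2v+1$.

The posterior is a product measure. By Jensen's inequality, any answer has posterior probability at most
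$$\prod_a\Big(1-\frac1{1+e^{|\ell_a|}}\Big)\le\exp\Big(-\frac12\sum_ae^{-|\ell_a|}\Big)\le\exp\Big(-\frac{K-2}2e^{-\bar\ell}\Big).$$
If $2v+1\le\ln((K-2)/2)$, the error probability is thus at least $(1-e^{-1})/2>1/4$. Hence $2v+1>\ln((K-2)/2)$. By (6) and $\Delta\ge\epsilon$, also $v=\Omega(1)$. Together these give $N=\Omega(K\Delta^{-2}\log K)$.

### C.2 Setup for the Round Bound

Now suppose the algorithm has $r$ rounds. Take $w=\lfloor\sqrt{M/3}\rfloor$ and $n=\lfloor(K-2)/w\rfloor$. These satisfy the conditions of Section 6, and
$$w\le n,\qquad K\le6wn\le6n^2,\qquad M\le12w^2.$$
Define
$$\tau=\max\{1,12\theta^2N/K\},\qquad T_0=4,\qquad T_{\ell+1}=\tau e^{20T_\ell}.$$
In the rest of this appendix, $j$ is the least $\ell\ge1$ with $e^{20T_\ell}>n$, and $h$ is the least $\ell\ge1$ with $e^{20T_\ell}>w$. Thus $1\le h\le j$. We will prove
$$r\ge R(h,j).\tag{7}$$

To see that (7) suffices, put $u_\ell=100T_\ell$. For $\ell\ge1$ we have $\tau\le T_\ell$, so $u_{\ell+1}\le2^{u_\ell}$. Also $K\le6e^{40T_j}\le2^{u_j}$ and $M\le12e^{40T_h}\le2^{u_h}$. Taking logarithms repeatedly gives $\lg^{(j)}K\le u_1$ and $\lg^{(h)}M\le u_1$. So (7) implies
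$$\Phi_r\le2u_1=200e^{80}\tau.$$
By (6), $\tau=O(\epsilon^2N/K)$. Hence $N=\Omega(K\epsilon^{-2}\Phi_r)$, which with Appendix C.1 proves the theorem.

Suppose that (7) fails. Add empty rounds so that $r=R(h,j)-1$. Let $\mathcal F_s$ be generated by the algorithm's randomness and the first $s$ rounds.

For an arm $a$ in block $c$, let $V_a(s)$ be $\theta^2$ times its number of samples in the first $s$ rounds. Note that $V_a(s)$ is $\mathcal F_{s-1}$-measurable. With $X$ ranging over these samples, set
$$\Lambda_a(s)=\prod_Xe^{\theta(X-cg)-\theta^2/2},\qquad L_c(s)=\frac1n\sum_{a\in\text{block }c}\Lambda_a(s),\qquad B_c(s)=\frac1n\sum_{a\in\text{block }c}V_a(s).$$

Relative to the instance without helpers, the law with helpers in a set $S$ of blocks has density $\prod_{c\in S}L_c(s)$ on $\mathcal F_s$. Therefore
$$\frac{dP}{dQ_c}\Big|_{\mathcal F_s}=L_c(s),\qquad\mathbb E_P\frac1{L_c(r)}=1,\qquad\mathbb E_P\frac1{L_c(r)L_{c'}(r)}=1\quad(c\ne c').\tag{8}$$

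Under $Q_c$, for $a$ in block $c$, the processes $\Lambda_a$, $\Lambda_a^2e^{-V_a}$ and $\Lambda_a^{-1}e^{-V_a}$ are martingales of mean one. So for every constant $T$,
$$\mathbb E_{Q_c}[\Lambda_a(s)^2;V_a(s)\le T]\le e^T,\qquad\mathbb E_{Q_c}[\Lambda_a(s)^{-1};V_a(s)\le T]\le e^T.\tag{9}$$

Finally, $\sum_c\mathbb E_PB_c(r)\le\theta^2N/n\le w\tau/2$. Hence the set $\mathcal C=\{c:\mathbb E_PB_c(r)\le\tau\}$ has at least $w/2$ elements.

### C.3 The Likelihood Ratio Falls Slowly

Set $\lambda_0=1/2$ and $\lambda_i=e^{-2T_i}/4$ for $i\ge1$.

**Lemma 3.** *For every $c\in\mathcal C$, $Q_c(L_c(r)<\lambda_{h-1})\le1/10$.*

*Proof.* Drop the subscript $c$. Expectations are under $Q$. Put
$$r_0=0,\qquad r_{i+1}=r_i+j-i,\qquad b_0=0,\qquad b_{i+1}=\tau e^{4T_i}.$$
Then $r=r_h-1$. For $0\le i<h$, define two events.

- $G_i$: if $B(r_i)\le b_i$, then $L(s)\ge\lambda_i$ at every $s\in[r_i,r_{i+1}-1]$ with $B(s)\le b_{i+1}$.
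- $H_i$: there is no $s<r$ with both $L(s)\ge\lambda_i$ and $B(s)\le b_{i+1}<B(s+1)$.

Suppose all these events hold and $B(r_i)\le b_i$, as is true for $i=0$. Since $b_i\le b_{i+1}$, we can step through $s=r_i,\dots,r_{i+1}-1$. At each step $G_i$ gives $L(s)\ge\lambda_i$, and if $s<r$ then $H_i$ gives $B(s+1)\le b_{i+1}$. Induction on $i$ yields $L(r)\ge\lambda_{h-1}$. It remains to bound the probabilities that these events fail.

**The event $H_i$.** The events $\{B(s)\le b_{i+1}<B(s+1)\}$ are disjoint, and each belongs to the corresponding $\mathcal F_s$. Change measure on each using (8), and then apply Markov's inequality:
$$Q(H_i\text{ fails})\le\frac{P(B(r)>b_{i+1})}{\lambda_i}\le\frac{e^{-4T_i}}{\lambda_i}\le4e^{-2T_i}.\tag{10}$$

**The event $G_i$.** We follow the arms of the block whose counts grow slowly. For $0\le k\le j-i-1$, let
$$S_k=\{a:V_a(r_i+k')\le T_{i+k'}\text{ for all }0\le k'\le k\},\qquad X_k=\frac1n\sum_{a\in S_k}\Lambda_a(r_i+k).$$
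Then $L(r_i+k)\ge X_k$. We show that $X_0$ is large and that little of it is lost.

*Initial value.* If $i=0$, then $X_0=1=2\lambda_0$. Let $i\ge1$. When $B(r_i)\le b_i$, at most $nb_i/T_i\le n/4$ arms lie outside $S_0$. By (9), each arm satisfies
$$Q\big(a\in S_0,\ \Lambda_a(r_i)<e^{-2T_i}\big)\le e^{-T_i}.$$
Except with probability $4e^{-T_i}$, there are at most $n/4$ such arms. At least $n/2$ arms of $S_0$ then have $\Lambda_a(r_i)\ge e^{-2T_i}$. So for every $i$,
$$Q\big(B(r_i)\le b_i,\ X_0<2\lambda_i\big)\le4e^{-T_i}.\tag{11}$$

*Increments.* For $k\ge1$, write $X_k=X_{k-1}+\xi_k-\zeta_k$, where
$$\xi_k=\frac1n\sum_{a\in S_k}\big(\Lambda_a(r_i+k)-\Lambda_a(r_i+k-1)\big),\qquad\zeta_k=\frac1n\sum_{a\in S_{k-1}\setminus S_k}\Lambda_a(r_i+k-1).$$

Given $\mathcal F_{r_i+k-1}$, the set $S_k$ is fixed, and the summands of $\xi_k$ are independent and centered. Since $1\le i+k<j$, we have $n\ge e^{20T_{i+k}}$. By (9),
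$$\mathbb E|\xi_k|\le(\mathbb E\xi_k^2)^{1/2}\le(e^{T_{i+k}}/n)^{1/2}\le e^{-9T_{i+k}}.$$

Let $\chi_k$ be the indicator of $\{B(r_i+k)\le b_{i+1}\}$. Every arm in $S_{k-1}\setminus S_k$ has $V_a(r_i+k)>T_{i+k}$. So when $\chi_k=1$,
$$\frac{|S_{k-1}\setminus S_k|}n\le\frac{b_{i+1}}{T_{i+k}}=e^{4T_i-20T_{i+k-1}}\le e^{-16T_{i+k-1}}.$$
Cauchy–Schwarz and (9) give
$$\mathbb E[\chi_k\zeta_k]\le e^{-8T_{i+k-1}}\Big(\mathbb E\,\frac1n\sum_{a\in S_{k-1}}\Lambda_a(r_i+k-1)^2\Big)^{1/2}\le e^{-7T_{i+k-1}}.$$

Hence $Z=\sum_{k=1}^{j-i-1}(|\xi_k|+\chi_k\zeta_k)$ has mean at most $3e^{-7T_i}$, and $Q(Z>\lambda_i)\le12e^{-5T_i}$. Since $B$ is nondecreasing, $B(r_i+k)\le b_{i+1}$ implies $X_k\ge X_0-Z$. With (11), this gives
$$Q(G_i\text{ fails})\le4e^{-T_i}+12e^{-5T_i}.\tag{12}$$

The sum of (10) and (12) over all $i$ is at most $5\sum_{i\ge0}e^{-T_i}<1/10$. ∎

### C.4 Completing the Proof

Write $\lambda=\lambda_{h-1}$ and
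$$Y=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\frac{\mathbf 1\{L_c(r)\ge\lambda\}}{L_c(r)}.$$
By (4), (8) and Lemma 3,
$$\mathbb E_P[Y\mathbf 1_O]=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}Q_c\big(O,\ L_c(r)\ge\lambda\big)\ge\frac34-\frac1{10}=0.65.\tag{13}$$

If $h=1$, then $Y\le2$, so $\mathbb E_P[Y\mathbf 1_O]\le2\delta\le1/2$. This contradicts (13).

If $h\ge2$, then $w\ge e^{20T_{h-1}}$. Expand the square of the sum defining $Y$. By (8), each off-diagonal term has expectation at most $1$, and each diagonal term at most $1/\lambda$. Thus
$$\mathbb E_PY^2\le1+\frac1{\lambda|\mathcal C|}\le1+8e^{-18T_{h-1}}<1.01.$$
Cauchy–Schwarz gives $\mathbb E_P[Y\mathbf 1_O]\le\sqrt{1.01\,\delta}<0.51$, which again contradicts (13).

This proves (7), and with it Theorem 3. ∎
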